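# Tight Bounds for Class-Constrained Packing of Items with Bounded Durations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *temporary class-constrained bin packing*, colored items of unit size arrive and depart online. A bin holds at most $v$ items of at most $c$ colors, items are never moved, and the cost is the peak number of bins. Shachnai and Tamir showed that the best competitive ratio is $v/c$ when durations are unbounded and unknown. We ask how much of this loss remains when the durations lie in a given range $[1,\mu]$, and when they are also revealed on arrival.

We answer both questions up to absolute constant factors, for all $v$, $c$ and $\mu$. Let $\varphi(x)$ be the least positive integer $R$ with $R^R\ge x$; it grows as $\log x/\log\log x$. The best ratio is $\Theta(\min\{v/c,\ \mu/c+\varphi(\mu)\})$ for unknown durations, and $\Theta(\min\{v/c,\ \sqrt{(\log\mu)/c}+\varphi(\log\mu)\})$ for known durations. For every fixed $c$, we also show that durations known to within a factor $1+2^{-h}$, for an integer $h\ge1$, give the ratio $\Theta(\min\{v,\ \sqrt{\log\mu}+(\log\mu)/h\})$. The lower bounds hold for randomized algorithms. The upper bounds are attained by deterministic algorithms, whose running time we do not restrict.

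*Key words:* Class constraints, Dynamic bin packing, Known durations, Expanders, Online algorithms

## 1 Introduction

In classical bin packing, allowing items to depart changes the best competitive ratio by only a constant factor [8]. Class constraints behave differently. For colored items of unit size, Shachnai and Tamir [15] proved that the best deterministic ratio is 2 when items are permanent, and that it rises to $v/c$ when they are temporary. Their adversary fills many bins with one color, and then withdraws all but one item from each. The remaining items take almost no space, but each of them blocks a compartment.

This adversary has two powers. It can make some items stay arbitrarily longer than others, and it can hide which items those are. We determine what each power is worth.

Formally, we are given integers $v\ge c\ge1$ and a real number $\mu\ge2$. Each item $a$ has unit size, a color, an arrival time $t_a$ and a duration $d_a\in[1,\mu]$. It is *present* during $[t_a,t_a+d_a)$. Items are revealed one at a time in order of arrival, and departures at time $t$ precede arrivals at time $t$. An item is placed in a bin on arrival and stays there until it departs. At all times, a bin may hold at most $v$ items of at most $c$ distinct colors.

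The algorithm knows $v$, $c$ and $\mu$. We consider three kinds of information about an item.

**Unknown durations.** The algorithm learns $d_a$ only when $a$ departs.

**Known durations.** The value $d_a$ is revealed when $a$ arrives.

**Estimated durations.** For a given integer $h\ge1$, the item arrives with an *$h$-bit estimate*, that is, a number $\ell_a\ge1$ satisfying $\ell_a\le d_a\le(1+2^{-h})\ell_a$.

### 1.1 Applications

In the video-on-demand application of [15], a bin is a disk that stores $c$ films and serves $v$ streams. The length of a stream is bounded, and can often be predicted when it starts. The case $c=1$ also describes a memory allocator that devotes each page to objects of one type, and can reassign a page only when it is empty. There, our question is how much peak memory can be saved by predicting the lifetimes of objects.

### 1.2 Performance Measures

For an input $\sigma$, let $N_A(\sigma)$ be the largest number of bins that an algorithm $A$ keeps non-empty simultaneously. We may assume that $A$ always takes the lowest-indexed empty bin, so that it works in bins $1,\dots,N_A(\sigma)$. Let $N_{opt}(\sigma)$ be the cost of an optimal offline packing, which also cannot move items.

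We call $A$ *$\rho$-competitive* if $E[N_A(\sigma)]\le\rho N_{opt}(\sigma)+\beta$ for all $\sigma$, where $\beta$ is independent of $\sigma$. It is *strictly* $\rho$-competitive if $\beta=0$. Our upper bounds are strict. Our lower bounds allow any $\beta$, and hold for randomized algorithms against an oblivious adversary.

### 1.3 Our Results

Recall that $\varphi(x)=\min\{R\in\{1,2,\dots\}:R^R\ge x\}$. The best competitive ratios are as follows.

| Durations | Best ratio | Hidden constants | Theorems |
|---|---|---|---|
| Unknown | $\Theta\left(\min\left\{\frac vc,\ \frac\mu c+\varphi(\mu)\right\}\right)$ | absolute | 3.1, 3.2 |
| Known | $\Theta\left(\min\left\{\frac vc,\ \sqrt{\frac{\log\mu}{c}}+\varphi(\log\mu)\right\}\right)$ | absolute | 4.1, 4.2 |
| $h$-bit estimates | $\Theta\left(\min\left\{v,\ \sqrt{\log\mu}+\frac{\log\mu}{h}\right\}\right)$ | depend on $c$ | 4.2, 4.3 |

We point out three consequences.

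First, knowing the durations improves the dependence on $\mu$ exponentially or more. Without a bound on $\mu$, however, it saves only a constant factor: the ratio remains $\Theta(v/c)$.

Second, the ratio is no longer a function of $v/c$ alone. Take unknown durations and $v/c=\mu$. The ratio is $\Theta(\mu)$ for $c=1$, but only $\Theta(\log\mu/\log\log\mu)$ for $c\ge\mu$. With known durations and $c,v/c\ge\log\mu$, it is $\Theta(\log\log\mu/\log\log\log\mu)$. Any-fit algorithms, which are optimal in [15], get neither benefit. Their ratio is $\Omega(\min\{v/c,\mu\})$ even with known durations (Theorem 3.3).

Third, precision matters. For fixed $c$ and $v\ge\log\mu$, estimates with a constant number of bits give the ratio $\Theta(\log\mu)$. To reach $O(\sqrt{\log\mu})$, on the order of $\sqrt{\log\mu}$ bits are necessary and sufficient.

The dependence on $c$ has a common source, which we isolate in Section 2. With $R$ times the necessary number of bins, a color can have about $R$ compartments. If these are arranged as an expander, any color can grow to about $\min\{R^{\Theta(R)},Rc\}$ times its fair share $v/c$ without needing another compartment. No arrangement does substantially better.

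### 1.4 Related Work

The closest work is [15], which introduced the temporary problem. Later papers on class-constrained bin packing treat permanent items, including items of arbitrary sizes [6,9,17]. We know of no earlier bounds for the temporary problem in terms of $\mu$, or with known durations. Known durations have been studied for other peak objectives, namely load balancing (see [2]) and contiguous storage allocation [11,14].

The parameter $\mu$ is standard in dynamic bin packing without colors when the objective is the total *usage time* of the bins [5,7,13]. For that objective and known durations, Azar and Vainstein [5] proved a tight bound of $\Theta(\sqrt{\log\mu})$. We borrow two of their ideas. One is to give a type of items its own space only after it passes a threshold. The other is to release items of doubling durations until the algorithm opens new space. Their upper bound controls an integral over time, whereas we need a bound at every moment. Our types therefore adapt to the input, in the manner of the q-digest of Shrivastava et al. [16].

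The invariant in Theorem 2.3 is a capacitated form of the one used by Feldman, Friedman and Pippenger [10] for nonblocking networks. The decomposition into tracks in Property 2 is of the kind used for optical line systems [1,12]. The passage to randomized algorithms in Property 4 is due to Azar and Epstein [4], who developed it for load balancing of temporary tasks [3]. It was applied to class constraints in [15].

### 1.5 Notation and Simple Facts

Logarithms are to base 2. For a positive integer $R$, we write
$$g(R)=\min\{R^R,\ Rc\}.$$
We also set $w=\lfloor v/c\rfloor$, so that $v/(2c)\le w\le v/c$.

A pair $(B,i)$ is *active* while bin $B$ holds an item of color $i$. Thus $X$ bins have at most $Xc$ active pairs. Let $n(t)$ and $M(t)$ be the numbers of items and colors present at time $t$. The *load* of an input is
$$\omega(\sigma)=\Big\lceil\max_t\ \max\{n(t)/v,\ M(t)/c\}\Big\rceil .$$

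A *bundle* is a set of items of one color, at most $w$ of which are present at any time. A bundle is present when one of its items is.

**Property 1** *Let $X$ be an integer. If the items are partitioned into bundles, and at most $Xc$ bundles are present at any time, then $X$ bins suffice. The packing is online if the partition is.*

**Proof:** Divide each bin into $c$ slots of size $w$. A bundle takes a free slot whenever it becomes present, and releases it when it ceases to be present. ∎

**Property 2** *Every input satisfies $\omega(\sigma)\le N_{opt}(\sigma)\le5\,\omega(\sigma)$.*

**Proof:** The first inequality is immediate. For the second, view the items of color $i$ as intervals, of which $n_i(t)$ contain $t$. Repeatedly remove a *layer*, defined as an inclusion-minimal subfamily with the same union as the remaining family.

Among three intervals with a common point, one is covered by the other two. Hence a layer covers each point at most twice, and it splits into two *tracks* of pairwise disjoint intervals. If a layer covers $t$, so do all earlier layers. Therefore only the first $2n_i(t)$ tracks can cover $t$.

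Merge each $w$ consecutive tracks into a bundle. The number of bundles present at time $t$ is at most
$$\sum_i\lceil2n_i(t)/w\rceil\le M(t)+2n(t)/w\le5c\,\omega(\sigma),$$
and Property 1 applies. ∎

**Property 3** *Suppose that for each integer $N\ge1$, an online algorithm $A_N$ uses at most $\rho N$ bins on all inputs of load at most $N$. Then there is a strictly $4\rho$-competitive algorithm.*

**Proof:** The load of a prefix of the input is attained at an arrival, so it can be computed online. Give an item to $A_{2^k}$ if the prefix ending with it has load in $(2^{k-1},2^k]$, and use separate bins for each $k\ge0$. The input of $A_{2^k}$ has load at most $2^k$. The largest $k$ used satisfies $2^k<2\omega(\sigma)$, so the total cost is below $4\rho\,\omega(\sigma)$. ∎

Making each item its own bundle, we obtain from Properties 1 and 3 a strictly $4\lceil v/c\rceil$-competitive algorithm. We call it the *trivial algorithm*. It supplies the term $v/c$ in all our upper bounds.

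**Property 4** *Suppose that for infinitely many $N$, an adaptive adversary forces every deterministic algorithm to use at least $\rho N$ bins. Suppose also that, for each such $N$, it can produce only finitely many inputs, all of load at most $CN$. Then no randomized algorithm has a ratio below $\rho/(5C)$.*

**Proof:** Let $F$ be the set of these inputs. Concatenate $m$ independent uniform members of $F$, each starting after the previous one has ended. The result has load at most $CN$, so its optimum is at most $5CN$.

Condition on the random bits of the algorithm and on the earlier segments. On the next segment, the algorithm is deterministic and starts with empty bins. It therefore uses at least $\rho N$ bins with probability at least $1/|F|$. Hence some fixed concatenation has expected cost at least $(1-(1-1/|F|)^m)\rho N$. Let $m$, and then $N$, tend to infinity. ∎

All our adversaries release boundedly many items, with colors and times from finite sets, so Property 4 applies to them. Since $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$, we may prove the terms of a lower bound separately. Since every ratio is at least 1, we may ignore a term when it is below an absolute constant.

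## 2 Sharing Capacity among Colors

In this section, $Nc$ colors share $O(RN)$ bins. We study how large a color can become before it needs a new compartment. Durations play no role here.

### 2.1 A Limit for any Placement

In every placement, many colors are confined to few bins.

**Lemma 2.1** *Let $R\ge1$ be an integer, let $q=2g(2R)$, and let $N$ be a positive multiple of $4Rq$. Consider a feasible placement in $RN$ bins of items from a palette of $Nc$ colors. There are a set $S$ of $Nc/q$ colors of the palette and a set $T$ of $N$ bins such that all items with colors in $S$ lie in $T$.*

**Proof:** Call a color *light* if it appears in at most $2R$ bins, possibly none. There are at most $RNc$ active pairs, so at least $Nc/2$ colors are light.

If $q=4Rc$, take any $Nc/q=N/(4R)$ light colors. Together they appear in at most $N/2$ bins.

Otherwise $q=2(2R)^{2R}$. Choose $T$ uniformly among the sets of $N$ bins. It contains $k\le2R$ given bins with probability
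$$\prod_{j<k}\frac{N-j}{RN-j}\ge(2R)^{-2R},$$
since $N\ge4R$. The expected number of light colors confined to $T$ is thus at least $Nc/q$. ∎

### 2.2 The Expander Algorithm

In a bipartite graph between *labels* and bins, let $\Gamma(S)$ be the set of bins adjacent to a set $S$ of labels.

**Lemma 2.2** *Let $N,R\ge1$ be integers, $G=\min\{g(R)w,\ Nv\}$ and $K=\lfloor Nv/G\rfloor$. There is a bipartite graph on $Nc$ labels and $12RN$ bins in which each bin has $c$ neighbors, and*
$$v\,|\Gamma(S)|\ge2G\,|S|\qquad\text{whenever }|S|\le2K. \tag{1}$$

**Proof:** Let $\Delta=12R$ and $\gamma=G/v$. Then $\gamma\le R$ and $\gamma c\le R^R$. Arrange the bins in $\Delta$ rows of $N$. Independently in each row, distribute the labels uniformly at random, with exactly $c$ in each bin. If $|S|=s$ and $T$ has $m_k$ bins in row $k$, the inequality of arithmetic and geometric means gives
$$\Pr[\Gamma(S)\subseteq T]\le\prod_k(m_k/N)^s\le\big(|T|/(\Delta N)\big)^{\Delta s}.$$

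Fix $1\le s\le\min\{2K,Nc\}$ and put $z=2\gamma s/(\Delta N)$. Since $2\gamma s\le4N$, we have $z\le1/(3R)<1/e$. If a set $S$ of size $s$ violates (1), then $\Gamma(S)$ lies in a set $T$ of $\lfloor2\gamma s\rfloor\le z\Delta N$ bins.

There are at most $(e/z)^{2\gamma s}\le z^{-4Rs}$ choices of $T$. There are at most $(eNc/s)^s=(2e\gamma c/(\Delta z))^s\le(R^R/z)^s$ choices of $S$. The probability of a violation of size $s$ is therefore at most
$$\big(R^Rz^{12R-4R-1}\big)^s\le\big(R^R(3R)^{-7R}\big)^s\le3^{-7s}.$$
The sum over $s\ge1$ is below 1. ∎

**Theorem 2.3** *For all integers $N,R\ge1$, there is a deterministic online algorithm $A_E(N,R)$ that uses at most $12RN$ bins on every input of load at most $N$ in which no color ever has more than $g(R)w$ items present. It needs no information about durations.*

**Proof:** Take the graph of Lemma 2.2. A color takes a free label when it appears, and keeps it while it is present. Its items are placed only in bins adjacent to this label, so the class constraint holds.

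Let $x_i\le G$ be the number of present items with label $i$, and let $y_B\le v$ be the number of items in bin $B$. Define
$$f(S)=\sum_{B\in\Gamma(S)}(v-y_B)-\sum_{i\in S}(G-x_i).$$
The function $f$ is integer-valued and submodular. We maintain the invariant that $f(S)\ge0$ whenever $|S|\le2K$. It holds initially by (1). A departure with label $i$ leaves $f(S)$ unchanged if $i\in S$, and does not decrease it otherwise.

Call $S$ *tight* if $|S|\le2K$ and $f(S)=0$. By (1), a tight set satisfies $0\ge2G|S|-Nv-G|S|$, so $|S|\le K$. If $S$ and $S'$ are tight, then $|S\cup S'|\le2K$, and
$$0\le f(S\cup S')\le f(S)+f(S')-f(S\cap S')\le0.$$
Thus unions of tight sets are tight.

Suppose an item with label $i$ arrives, so that $x_i<G$ beforehand. Let $U$ be the union of all tight sets that avoid $i$. Then $U$ is tight and $|U\cup\{i\}|\le K+1\le2K$. Hence
$$0\le f(U\cup\{i\})-f(U)=\sum_{B\in\Gamma(\{i\})\setminus\Gamma(U)}(v-y_B)-(G-x_i).$$
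So some bin $B\in\Gamma(\{i\})\setminus\Gamma(U)$ is not full, and we place the item there.

This changes $f(S)$ only if $i\notin S$ and $B\in\Gamma(S)$, and then it decreases by 1. Such a set $S$ is not contained in $U$, so it was not tight. The invariant is preserved. ∎

**Remark:** The graph and the set $U$ can be found by exhaustive search. We do not claim a polynomial running time for $A_E$, or for the algorithms that call it.

## 3 Items of Unknown Durations

### 3.1 A Lower Bound for any Algorithm

**Theorem 3.1** *With unknown durations in $[1,\mu]$, every deterministic or randomized algorithm has ratio $\Omega(\min\{v/c,\ \mu/c+\varphi(\mu)\})$.*

**Proof:** We use two adversaries. The first is a time-limited version of the one in [15, Theorem 3.1].

**Claim 1** *The ratio is at least $k/(10c)$, where $k=\min\{\lfloor\mu\rfloor,v\}$.*

**Proof:** Let $N\ge k$. At each time $t=0,\dots,k-1$, release $Nv$ items of a new color. They occupy at least $N$ bins. Select $N$ of them in distinct bins to stay until time $k$. The others leave at time $t+1$.

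After the last round there are at least $kN$ active pairs, so at least $kN/c$ bins are used. There are never more than $Nv+kN\le2Nv$ items or $k$ colors, so the load is at most $2N$. Apply Property 4. ∎

**Claim 2** *If $R$ is an integer with $1\le R\le w$ and $6R<\varphi(\mu)$, then the ratio is at least $R/15$.*

**Proof:** Let $q$ and $N$ be as in Lemma 2.1, and let $k=Rq+1$. Then
$$k\le2R(2R)^{2R}+1\le(6R)^{6R}<\mu.$$
The adversary uses a palette of $Nc$ colors, and stops releasing items once more than $RN$ bins are used. At each time $t=0,\dots,k-1$, it acts as follows.

**Step 1.** Find $S$ and $T$ for the current placement, by Lemma 2.1.

**Step 2.** For each color in $S$, release items until one is placed outside $T$. That item stays until time $k$. The others leave at time $t+1$.

Each round creates $Nc/q$ new active pairs, which stay active until time $k$. Since $kNc/q>RNc$, the algorithm cannot complete all rounds within $RN$ bins.

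At most $Nv$ items of a round are placed in $T$. The total number of items placed outside the sets $T$ is at most $kNc/q\le(R+1)Nc\le2Nv$. Thus the load is at most $3N$, and Property 4 applies. ∎

Claim 1 gives $\Omega(\min\{v/c,\mu/c\})$. Claim 2, with the largest admissible $R$, gives $\Omega(\min\{v/c,\varphi(\mu)\})$. ∎

### 3.2 A Matching Algorithm

**Theorem 3.2** *With unknown durations in $[1,\mu]$, there is a deterministic algorithm with strict ratio $O(\min\{v/c,\ \mu/c+\varphi(\mu)\})$.*

**Proof:** By Property 3, we may assume that a bound $N$ on the load is given. Let $R=\max\{\varphi(\mu),\lceil\mu/c\rceil\}$, so that $g(R)\ge\lceil\mu\rceil$. Cut the items of each color, in order of arrival, into *chunks* of $g(R)w$ items. Treat each chunk as a separate color, and run $A_E(4N,R)$. A placement that is feasible for the chunks is feasible for the original colors.

It remains to check that at most $4Nc$ chunks are present at any time $t$. An item that arrives in $(t-j-1,t-j]$ is present at time $t-j$. Hence at most $\lceil\mu\rceil Nv$ items arrive in $(t-\mu,t]$, and they include all items present at $t$. If $m_i$ of them have color $i$, these are consecutive in their color and meet at most $2+m_i/(g(R)w)$ chunks. Summing over the at most $Nc$ colors present gives at most
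$$2Nc+\frac{\lceil\mu\rceil Nv}{g(R)w}\le4Nc$$
chunks. By Theorem 2.3, we use at most $48RN$ bins. If $R>v/c$, we run the trivial algorithm instead. ∎

### 3.3 Any-fit Algorithms

An *any-fit* algorithm takes an empty bin only when no non-empty bin can accept the item. A simplified form of the construction in [15, Theorem 3.4] shows that such algorithms do not attain our bounds in general.

**Theorem 3.3** *Every any-fit algorithm has ratio $\Omega(\min\{v/c,\mu\})$, even with known durations in $[1,\mu]$.*

**Proof:** Let $k=\min\{\lfloor\mu\rfloor,w\}$ and $N\ge k$. At each time $t=0,\dots,k-1$, choose $c$ new colors and repeat the following $N$ times. Release one item of each of these colors, departing at time $k$. Then release $v-c$ items of the first of them, departing at time $t+1$.

By induction, each bin from an earlier round holds $c$ old colors, and each repetition fills one new bin. The algorithm uses $kN$ bins. There are never more than $Nv+kNc\le2Nv$ items or $kc\le Nc$ colors, so the optimum is at most $10N$. ∎

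## 4 Items of Known or Estimated Durations

### 4.1 A Lower Bound for any Algorithm

The adversary can no longer choose the long items after seeing where they are placed. Instead, it offers longer and longer items to the colors confined by Lemma 2.1, until many of these colors take new compartments. To keep its own load small, it pauses whenever many items are present.

**Theorem 4.1** *With known durations in $[1,\mu]$, every deterministic or randomized algorithm has ratio $\Omega(\min\{v/c,\ \sqrt{(\log\mu)/c}+\varphi(\log\mu)\})$.*

**Proof:** Let $R$ be an integer with
$$1\le R\le w\qquad\text{and}\qquad24R\,g(2R)\le\log\mu. \tag{2}$$
We show that the ratio is at least $R/95$. This suffices, because $24R\,g(2R)\le\min\{48R^2c,(6R)^{6R}\}$. Thus the second condition in (2) holds if $R\le\sqrt{(\log\mu)/(48c)}$, and also if $6R<\varphi(\log\mu)$.

Let $q$ and $N$ be as in Lemma 2.1, and set
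$$s=Nc/q,\qquad b=\lfloor w/R\rfloor,\qquad\Lambda=4Rq,\qquad H=\Lambda\,2^{8Rq}.$$
By (2), $H\le2^{12Rq}\le\mu$. Also $v/(4Rc)\le b\le v/(Rc)$, so
$$\frac{Nv}{4Rq}\le sb\le\frac{Nv}{Rq}. \tag{3}$$

The adversary uses a palette of $Nc$ colors, and stops releasing items once more than $RN$ bins are used. At each time $t=0,\dots,H-1$, it counts the items that remain after the departures at $t$. If there are more than $16Nv$, it *pauses*. Otherwise it runs the following *phase*, all at time $t$.

**Step 1.** Find $S$ and $T$ for the current placement, by Lemma 2.1. Note that $|S|=s$.

**Step 2.** For $j=1,2,\dots$, release *batch $j$*, which consists of $b$ items of each color in $S$, all of duration $\Lambda2^j$. End the phase after the first batch in which at least $s/2$ colors have an item placed outside $T$.

**Claim 3** *All durations are at most $H$, and the load is at most $19N$.*

**Proof:** A batch that does not end its phase puts more than $sb/2$ items in $T$, whose capacity is $Nv$. So if batch $j$ is released, then $(j-1)sb<2Nv$. By (3), this gives $j\le8Rq$, and the phase contains at most $2Nv+sb\le3Nv$ items. At most $16Nv$ items were present before it. ∎

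Suppose that the algorithm never uses more than $RN$ bins. Define the *length* of a phase as the duration of its last batch, and let $Z$ be the sum of the lengths of all phases.

**Claim 4** $Z\le\Lambda H$.

**Proof:** Consider a phase of length $\tau$ at time $t$. Its last batch keeps at least $s/2$ pairs $(B,i)$, with $i\in S$ and $B\notin T$, active throughout $[t,t+\tau)$. Credit this period to each of these pairs. By the choice of $S$ and $T$, none of them was active when the phase began. Hence the periods credited to any one pair are disjoint.

All credited periods lie in $[0,2H)$, and at most $RNc$ pairs are active at a time. Therefore $(s/2)Z\le2HRNc$, that is, $Z\le4RqH=\Lambda H$. ∎

The durations of the items in a phase of length $\tau$ sum to at most $2sb\tau$. All arrival times and durations are integers, so (3) and Claim 4 give
$$\sum_{t=0}^{H-1}n(t)\le2sb\,Z\le2\cdot\frac{Nv}{Rq}\cdot4RqH=8NvH.$$
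The adversary therefore pauses fewer than $H/2$ times. It runs more than $H/2$ phases, each of length at least $2\Lambda$. Thus $Z>\Lambda H$, contradicting Claim 4.

Every deterministic algorithm must therefore use more than $RN$ bins. Claim 3 and Property 4 give the ratio $R/95$. ∎

### 4.2 A Matching Algorithm

We describe an algorithm for $h$-bit estimates. Exact durations are $h$-bit estimates for every $h$, so they are a special case.

**Theorem 4.2** *With $h$-bit estimates of durations in $[1,\mu]$, there is a deterministic algorithm with strict ratio*
$$O\left(\min\left\{\frac vc,\ \sqrt{\frac{\log\mu}{c}}+\varphi(\log\mu)+\frac{\log\mu}{h}\right\}\right).$$
*With known durations, the term $(\log\mu)/h$ can be omitted.*

**Proof:** By Property 3, assume that a bound $N$ on the load is given. Set
$$L=1+\lceil\log\mu\rceil,\qquad R=\max\left\{\varphi(L),\big\lceil\sqrt{L/c}\,\big\rceil\right\},\qquad D=1+\lfloor(\log\mu)/h\rfloor .$$
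Then $R\,g(R)\ge L$ and $R=O(\sqrt{(\log\mu)/c}+\varphi(\log\mu))$. It is enough to obtain the ratio $O(R+D)$. The trivial algorithm does so if $R>w$, so assume that $R\le w$. Let
$$b=\lceil w/R\rceil,\qquad P=\lceil Nv/L\rceil .$$
Note that $b\le\min\{w,2w/R\}$ and $Nv/b\le2RNc$.

A *window* of level $j\in\{0,\dots,L-1\}$ is an interval $(x,x+2^j]$, where $x$ is a multiple of $2^j$. We say that it *starts* at $x$. For $j<L-1$, its *parent* is the window of level $j+1$ that contains it. The algorithm assigns each item to one window. A window is *saturated* once at least $P$ items have been assigned to it, counting all colors and including departed items.

For an arriving item $a$, let $p_a=t_a+\ell_a$ be its predicted departure time. Let $j_a$ be the largest multiple of $h$ with $2^{j_a}\le\ell_a$. There are at most $D$ possible values of $j_a$, all in $\{0,\dots,L-1\}$. The item is handled in two steps.

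**Step 1.** Among the windows of level at least $j_a$ that contain $p_a$, assign $a$ to the unsaturated one of highest level. If all are saturated, assign $a$ to the one of level $j_a$, and call $a$ *forced*.

**Step 2.** For each color and window, the first $b$ items of that color assigned to that window are passed to a single common copy of $A_E(N,10R)$. The later ones are cut, in order of arrival, into bundles of $w$ items. The bundles are packed in separate bins, as in Property 1.

**Claim 5** *Let $W=(x,x+2^j]$ be a window.*

*(i) If $W$ has received an item and $j<L-1$, then its parent is saturated.*

*(ii) Every item assigned to $W$ departs in $(x,x+2^{j+1}]$.*

*(iii) $W$ receives at most $P$ unforced items and at most $Nv$ forced items.*

**Proof:** Part (i) and the bound on unforced items follow from Step 1. An item $a$ departs between $p_a$ and $p_a+2^{-h}\ell_a$. Since $\ell_a<2^{j_a+h}$ and $j_a\le j$, part (ii) follows.

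If $a$ is forced into $W$, then $\ell_a\ge2^{j_a}=2^j$. Hence $t_a=p_a-\ell_a\le x$. By (ii), all forced items of $W$ are present at time $x$, so there are at most $Nv$ of them. ∎

Fix a time $t$, and consider the assignments made up to and including $t$. A window is *live* if one of its items is present at $t$. A live window is *current* if it starts before $t$, and *future* otherwise. By Claim 5(ii), all items assigned so far to windows starting at or after $t$ are still present. These windows therefore have at most $Nv$ items in total.

**Claim 6** *There are at most two current windows on each level, and at most $3L$ future windows.*

**Proof:** By Claim 5(ii), a current window of level $j$ starts in $(t-2^{j+1},t)$. This interval contains at most two multiples of $2^j$.

Call a future window of level $j$ *near* if it starts in $[t,t+2^j)$. There is at most one near window on each level. Every future window of level $L-1$ is near, because its items satisfy $p_a\le t+\mu\le t+2^{L-1}$.

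Any other future window has a parent that starts at or after $t$, and this parent is saturated by Claim 5(i). There are at most $Nv/P\le L$ such parents, each with two children. ∎

Thus at most $5L$ windows are live. The number of present items of any one color that were passed to $A_E$ is at most
$$5Lb\le10Lw/R\le10\,g(R)\,w\le g(10R)\,w.$$
By Theorem 2.3, $A_E(N,10R)$ packs all its items in $120RN$ bins.

**Claim 7** *At most $(6R+10D)Nc$ bundles are present at time $t$.*

**Proof:** If $m\ge1$ items of one color have been assigned to a window, they form $\lceil\max\{0,m-b\}/w\rceil$ bundles. Since $b\le w$, this is at most $\lceil m/b\rceil-1\le(m-1)/b$. It is also at most $1+m/w$. Every present bundle belongs to a live window, and we count three kinds of windows.

- The future windows have at most $Nv$ items in total. They have at most $Nv/b\le2RNc$ bundles.
- A current window without forced items has at most $P$ items, and hence at most $(P-1)/b\le Nv/(Lb)$ bundles. There are at most $2L$ such windows, giving at most $4RNc$ bundles.
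- Forced items occur on at most $D$ levels, so at most $2D$ current windows contain them. Each has at most $P+Nv\le2Nv$ items. At most $Nc$ colors are present, so each has at most $Nc+2Nv/w\le5Nc$ present bundles.

Adding the three bounds proves the claim. ∎

By Property 1, the algorithm uses at most $(126R+10D)N$ bins in total. For known durations, take $\ell_a=d_a$ and $h=L$, so that $D=1$. ∎

### 4.3 The Precision of the Estimates

Finally, we show that the last term in Theorem 4.2 is necessary when $c$ is fixed.

**Theorem 4.3** *With $h$-bit estimates of durations in $[1,\mu]$, every deterministic or randomized algorithm has ratio*
$$\Omega\left(\min\left\{\frac vc,\ \sqrt{\frac{\log\mu}{c}}+\varphi(\log\mu)+\frac{\log\mu}{hc}\right\}\right).$$
*Consequently, for every fixed $c$, the best ratio is $\Theta(\min\{v,\ \sqrt{\log\mu}+(\log\mu)/h\})$.*

**Proof:** Theorem 4.1 applies, since exact durations are valid estimates. For the remaining term, we run the adversary of Claim 1 on a different time scale. Let $Q=2^h+1$ and
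$$k=\min\{v,\ 1+\lfloor\log_Q\mu\rfloor\}\ \ge\ \min\{v,\ (\log\mu)/(h+1)\},$$
and take $N\ge k$.

For $i=1,\dots,k$, release $Nv$ items of a new color at time $\tau_i=Q^{k-1}-Q^{k-i}$. For $i<k$, they all carry the estimate $\tau_{i+1}-\tau_i=Q^{k-i}(Q-1)/Q$. After they are placed, select $N$ of them in distinct bins to stay until time $Q^{k-1}$. The others leave at time $\tau_{i+1}$. In round $k$, all estimates and durations equal 1.

A selected item has duration $Q^{k-i}$, which is $Q/(Q-1)=1+2^{-h}$ times its estimate. Thus all estimates are valid, and all durations lie in $[1,\mu]$. As in Claim 1, the load is at most $2N$ and the algorithm uses at least $kN/c$ bins. By Property 4, the ratio is at least $k/(10c)$.

The last assertion follows from Theorem 4.2, since $\varphi(\log\mu)=O(\sqrt{\log\mu})$. ∎

**Remark:** When $c$ grows, the last terms of Theorems 4.2 and 4.3 differ by a factor of $c$. We leave the exact dependence on $c$ for estimated durations open. This gap does not affect the bounds for known or unknown durations.
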